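\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FT}{\mathcal{F}_{\mathrm{Th}}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Fidelity-Based \\ Safe Radius for Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the safe-radius theorem of O'Neil, Langbein, Weidner, Jonckheere, and Schirmer. The theorem concerns a finite-dimensional closed quantum system with piecewise-constant controls and a Hamiltonian that is affine in one uncertain parameter. It certifies a parameter interval on which the trace-amplitude gate fidelity meets a positive threshold set below its nominal value. We compare the center of this interval directly with a point where the fidelity equals the threshold. The argument uses one orthogonal projection, the Cauchy--Schwarz inequality, one integration of the Schr\"odinger equation, and the intermediate value theorem. It never differentiates the fidelity. The radius is unchanged and the conclusion is slightly stronger, since the fidelity also exceeds the threshold at the endpoints. The same projection gives the accompanying sensitivity bound wherever the fidelity is nonzero. A one-qubit example shows that, in general, the radius cannot be enlarged by a constant factor.
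\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{quantum} gate is designed for a model, but it has to work on a device whose parameters are known only approximately~\cite{koch,weidner}. It is therefore useful to know how far a parameter can move before the fidelity drops below specification. Guarantees of this kind have been obtained from differential sensitivities~\cite{avs,lcss}, from norm bounds on the distance between evolutions~\cite{lidar,berberich}, and from time-bandwidth estimates~\cite{kosut}. O'Neil, Langbein, Weidner, Jonckheere, and Schirmer~\cite{source} recently proved an explicit safe radius for an imperfect controller, with a Lipschitz constant that shrinks as the threshold approaches one. This radius, their Theorem~2, underlies their margin algorithm.

The proof in~\cite{source} first bounds the fidelity derivative (their Theorem~1), using the derivative of the matrix exponential, the phase of the overlap, and a Hermitian/skew-Hermitian splitting in each control interval. The resulting Lipschitz estimate is established only on the safe set. A continuation argument then shows that the parameter path stays in that set, and a further limit handles the endpoints. We know of no other proof in the literature, although one can be assembled from quantum speed limits. That route integrates a Mandelstam--Tamm bound on the angle between two evolutions~\cite{gorin,poggi,impens}, invokes the triangle inequality for angles~\cite{lin}, and converts angles back to fidelities. It gives a larger radius, which we recover in Remark~\ref{rem:angle}.

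We consider instead a single \emph{two-point comparison}, made at a parameter value where the fidelity \emph{equals} the threshold. At such a point the required constant is the norm of a projection residual. No estimate along a parameter path is needed, so neither the sensitivity bound nor the continuation argument nor any angle enters the proof. The two estimates we use are classical in substance. Projecting onto the current evolution is the device in Vaidman's derivation of the speed limit~\cite{vaidman}, which Impens and Gu\'ery-Odelin apply to unitary operators in differential form~\cite{impens}. The inequality in Lemma~\ref{lem:projection} also follows from a known refinement of the Schwarz inequality~\cite[Eq.~(1.5)]{dragomir}. Lemma~\ref{lem:duhamel} is the standard Duhamel estimate; compare~\cite{lidar,berberich}. Both are proved below in full. The model, the constants, and the removal of the trace from the perturbation are taken from~\cite{source}.

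This note provides: (i)~a self-contained proof of~\cite[Theorem~2]{source}, under the same hypotheses and with the same radius; (ii)~strict safety at the endpoints, which removes the case distinction in that theorem; (iii)~a derivation of~\cite[Theorem~1]{source} from the same projection; and (iv)~an example showing that the constants in both theorems are optimal.

\section{Quantum Dynamics and Gate Fidelity}

Let the Hilbert space have dimension $N<\infty$, and set $\hbar=1$. The horizon $[0,t_f]$ consists of $\tau$ intervals of length $\Delta$. On the $k$th interval the nominal Hamiltonian is
\[
  H^{(k)}=H_0+\sum_{m=1}^{M}f_m^{(k)}H_m ,
\]
with Hermitian $H_0,\dots,H_M$ and real control amplitudes $f_m^{(k)}$. The propagator of a Hamiltonian $H(t)$ is the unitary solution of $\dot U=-\ii H(t)U$ with $U(0)=I$. For a fixed target $U_f\in\mathbb{U}(N)$, the trace-amplitude fidelity of $U\in\mathbb{U}(N)$ is
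\begin{equation}
  \F(U)=\frac1N\bigl|\Tr(U_f^\dagger U)\bigr| .
\end{equation}
It does not depend on the global phase of $U$.

We use the inner product $\Tr(A^\dagger B)$ and its norm $\|\cdot\|_F$. This norm is unchanged by multiplication with a unitary on either side, and every unitary has norm $\sqrt N$.

\section{Structured Perturbations}

The uncertain parameter $\mu$ has nominal value $\mu_0$ and ranges over a closed, possibly unbounded, interval $\Omega\ni\mu_0$. Given a Hermitian structure $\hat H$ and real weights $\alpha^{(k)}$, the perturbed Hamiltonian on the $k$th interval is
\begin{equation}\label{eq:model}
  \tilde H_\mu^{(k)}=H^{(k)}+(\mu-\mu_0)\,\alpha^{(k)}\hat H .
\end{equation}
The implemented gate and its fidelity are
\begin{equation}\label{eq:gate}
  \tilde U_\mu=\tilde U_\mu^{(\tau)}\cdots\tilde U_\mu^{(1)},
  \qquad \F_\mu=\F(\tilde U_\mu),
\end{equation}
where $\tilde U_\mu^{(k)}=\exp[-\ii\Delta\tilde H_\mu^{(k)}]$. These formulas make sense for every real $\mu$. The gate $\tilde U_\mu$ is smooth in $\mu$, so $\F_\mu$ is continuous.

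\section{Sensitivity of the Fidelity}

The following lemma compares the fidelities of any two unitaries. Theorem~\ref{thm:sens} is its infinitesimal form. Section~\ref{sec:margins} uses only the lemma.

\begin{lemma}\label{lem:projection}
For all $U,V\in\mathbb{U}(N)$,
\begin{equation}\label{eq:projection}
  \F(V)\le\F(U)+\sqrt{\frac{1-\F(U)^2}{N}}\;\|V-U\|_F .
\end{equation}
The inequality is strict if $0<\F(U)<\F(V)$.
\end{lemma}

\begin{proof}
Project the target onto $U$: write $U_f=zU+R$ with $z=\Tr(U^\dagger U_f)/N$. Then $|z|=\F(U)$ and $\Tr(R^\dagger U)=0$, so $\|R\|_F^2=N(1-|z|^2)$ by Pythagoras, and
\[
  \Tr(U_f^\dagger V)=\bar z\,\Tr(U^\dagger V)+\Tr\bigl[R^\dagger(V-U)\bigr].
\]
By Cauchy--Schwarz, the two terms have modulus at most $N|z|$ and $\|R\|_F\|V-U\|_F$. Dividing by $N$ gives~\eqref{eq:projection}. If $0<\F(U)<\F(V)$, then $z\ne0$ and $V$ is not a multiple of $U$, so the first of these bounds is strict.
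\end{proof}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:sens}
At every $\mu$ with $\F_\mu>0$, the sensitivity $\zeta_\mu=\partial_\mu\F_\mu$ exists and satisfies
\[
  |\zeta_\mu|\le\sqrt{\frac{1-\F_\mu^2}{N}}\;
  \sum_{k=1}^{\tau}\bigl\|\partial_\mu\tilde U_\mu^{(k)}\bigr\|_F .
\]
\end{theorem}

\begin{proof}
The modulus of a smooth function is differentiable where it is nonzero, so $\zeta_\mu$ exists. In~\eqref{eq:projection} take $U=\tilde U_\mu$ and $V=\tilde U_{\mu\pm h}$, subtract $\F_\mu$, divide by $h$, and let $h\downarrow0$. This gives
\[
  \pm\zeta_\mu\le\sqrt{(1-\F_\mu^2)/N}\;\|\partial_\mu\tilde U_\mu\|_F .
\]
The product rule in~\eqref{eq:gate} and unitary invariance give $\|\partial_\mu\tilde U_\mu\|_F\le\sum_k\|\partial_\mu\tilde U_\mu^{(k)}\|_F$.
\end{proof}

\section{Robustness Margins}\label{sec:margins}

\paragraph{Safe set and constants}
Fix a threshold with $0<\FT<\F_{\mu_0}$. The safe set $\mathcal I$ is the connected component of $\{\mu\in\Omega:\F_\mu>\FT\}$ that contains $\mu_0$. Let $\overline H=\hat H-N^{-1}(\Tr\hat H)I$, and put
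\begin{gather*}
  B_T=\sqrt{\frac{1-\FT^2}{N}},\qquad
  C_{\hat H}=\Delta\sum_{k=1}^{\tau}|\alpha^{(k)}|\,\|\overline H\|_F,\\
  L_{\hat H}=B_T\,C_{\hat H}.
\end{gather*}
Let $\overline U_\mu(t)$ be the propagator obtained by using $\overline H$ in place of $\hat H$ in~\eqref{eq:model}. This substitution shifts each interval Hamiltonian by a real multiple of $I$. It therefore changes the gate only by a phase, and $\F_\mu=\F(\overline U_\mu(t_f))$. If $C_{\hat H}=0$, the fidelity is constant in $\mu$. As in~\cite{source}, we assume $C_{\hat H}>0$.

\paragraph{Distance between propagators}
The dynamics enter through one estimate.

\begin{lemma}\label{lem:duhamel}
For all real $\mu,\nu$,
\[
  \|\overline U_\nu(t_f)-\overline U_\mu(t_f)\|_F\le C_{\hat H}|\mu-\nu| .
\]
\end{lemma}

\begin{proof}
Let $W(t)=\overline U_\mu(t)^\dagger\,\overline U_\nu(t)$. On the $k$th interval, the Schr\"odinger equation gives
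\[
  \dot W=\ii(\mu-\nu)\,\alpha^{(k)}\,\overline U_\mu^\dagger\,\overline H\,\overline U_\nu ,
\]
which has norm $|\mu-\nu|\,|\alpha^{(k)}|\,\|\overline H\|_F$. Integrating from $W(0)=I$ yields $\|W(t_f)-I\|_F\le C_{\hat H}|\mu-\nu|$. Now multiply $W(t_f)-I$ on the left by the unitary $\overline U_\mu(t_f)$.
\end{proof}

\paragraph{Certified safe radius}
Theorem~2 of~\cite{source} asserts $\F_{\mu_1}\ge\FT$ on the closed interval below and $\mu_1\in\mathcal I$ on its interior. The next statement contains both assertions.

\begin{theorem}\label{thm:radius}
Suppose $0<\FT<\F_{\mu_0}$ and $C_{\hat H}>0$. Let $\nu\in\mathcal I$ and
\[
  r_\nu=\frac{\F_\nu-\FT}{L_{\hat H}} .
\]
Then every $\mu_1\in\Omega$ with $|\mu_1-\nu|\le r_\nu$ belongs to $\mathcal I$. In particular, $\F_{\mu_1}>\FT$.
\end{theorem}

\begin{proof}
Suppose $\F_\mu=\FT$ for some real $\mu$. Then $0<\F_\mu<\F_\nu$, so Lemma~\ref{lem:projection} is strict for $U=\overline U_\mu(t_f)$ and $V=\overline U_\nu(t_f)$. Together with Lemma~\ref{lem:duhamel}, it gives
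\[
  \F_\nu<\FT+B_T\,C_{\hat H}|\mu-\nu| ,
\]
that is, $|\mu-\nu|>r_\nu$. Hence the fidelity never equals $\FT$ on $J=[\nu-r_\nu,\nu+r_\nu]$. It is continuous and exceeds $\FT$ at $\nu$, so it exceeds $\FT$ throughout $J$. Since $J\cap\Omega$ is an interval containing $\nu$, it lies in $\mathcal I$.
\end{proof}

This completes the proof of both theorems of~\cite{source}. The rest of the section records some consequences of the argument.

\begin{remark}
Lemmas~\ref{lem:projection} and~\ref{lem:duhamel} give, for all real $\mu,\nu$,
\begin{equation}\label{eq:twopoint}
  \F_\nu-\F_\mu\le\sqrt{\frac{1-\F_\mu^2}{N}}\;C_{\hat H}|\mu-\nu| .
\end{equation}
Thus $|\F_\nu-\F_\mu|\le L_{\hat H}|\mu-\nu|$ whenever both fidelities are at least $\FT$. This is~\cite[Lemma~4]{source}, without the requirement that the two points lie in the same component.
\end{remark}

\begin{remark}\label{rem:angle}
Repeated use of~\eqref{eq:twopoint} recovers the larger radius of the speed-limit route. Suppose $\F_\mu=\FT<\F_\nu$, and choose levels $\F_\nu=x_0>x_1>\dots>x_n=\FT$. The intermediate value theorem gives points $\nu=\xi_0,\xi_1,\dots,\xi_n=\mu$, in order along the segment, with $\F_{\xi_j}=x_j$. Applying~\eqref{eq:twopoint} to consecutive points and summing,
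\[
  \frac{C_{\hat H}}{\sqrt N}\,|\mu-\nu|\ge\sum_{j=1}^{n}\frac{x_{j-1}-x_j}{\sqrt{1-x_j^2}} .
\]
The right side is a lower sum for $\int_{\FT}^{\F_\nu}(1-x^2)^{-1/2}\,dx$. Taking the supremum over all choices of levels gives
\[
  |\mu-\nu|\ge\rho_\nu:=\frac{\sqrt N}{C_{\hat H}}\bigl(\arccos\FT-\arccos\F_\nu\bigr).
\]
So the fidelity exceeds $\FT$ on $(\nu-\rho_\nu,\nu+\rho_\nu)$. The radius $r_\nu$ corresponds to $n=1$.
\end{remark}

\begin{remark}
Piecewise constancy is not essential to Theorem~\ref{thm:radius}. Let $H(t)$ and $E(t)$ be piecewise continuous and Hermitian, and let $\overline E(t)$ be the traceless part of $E(t)$. Suppose $H$ achieves fidelity $\F_*>\FT>0$. For the family $H+\mu\overline E$, the proof of Lemma~\ref{lem:duhamel} gives the constant $\int_0^{t_f}\|\overline E(t)\|_F\,dt$, and hence also continuity in $\mu$. The proof of Theorem~\ref{thm:radius}, with $\nu=0$ and $\mu_1=1$, then shows that $H+E$ has fidelity above $\FT$ whenever
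\[
  B_T\int_0^{t_f}\|\overline E(t)\|_F\,dt\le\F_*-\FT .
\]
Here $E$ may combine several parameter errors, each varying in time.
\end{remark}

\paragraph{Iterative margin}
Algorithm~1 of~\cite{source} starts at $\mu_0$ and repeats the step $\nu\mapsto\nu\pm r_\nu$, clamped to $\Omega$. By Theorem~\ref{thm:radius} and induction, in exact arithmetic every iterate lies in $\mathcal I$, as does the whole interval traversed. The analysis in~\cite{source} allows an iterate to land exactly on the threshold. Theorem~\ref{thm:radius} shows that this cannot happen.

\section{Case Study: One-Qubit Phase Error}

Take $N=2$, $\tau=\Delta=\alpha^{(1)}=1$, $H^{(1)}=0$, and $U_f=I$. Let $\hat H$ be the Pauli matrix $\sigma_z$, with $\mu_0=0$ and $\Omega=\mathbb R$. Write $\FT=\cos\theta$ with $0<\theta<\pi/2$. Then
\[
  \F_\mu=|\cos\mu|,\qquad \mathcal I=(-\theta,\theta),\qquad L_{\hat H}=\sin\theta .
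\]
Wherever $\F_\mu>0$, both sides of Theorem~\ref{thm:sens} equal $|\sin\mu|$, so that bound is attained.

For $0\le\nu<\theta$, the distance from $\nu$ to the threshold is $\theta-\nu$, and
\[
  \frac{r_\nu}{\theta-\nu}=\frac{\cos\nu-\cos\theta}{(\theta-\nu)\sin\theta}\longrightarrow1
  \qquad\text{as }\nu\uparrow\theta .
\]
Hence, for every threshold and every $\kappa>1$, Theorem~\ref{thm:radius} fails if $r_\nu$ is replaced by $\kappa r_\nu$. Away from the boundary the radius is conservative: $r_0=\tan(\theta/2)$, whereas the true margin is $\theta$. The radius $\rho_\nu=\theta-|\nu|$ of Remark~\ref{rem:angle} is exact in this example.

\section{Conclusion}

The safe radius of~\cite{source} follows from projecting the target onto the gate implemented at a threshold point. The residual of the projection supplies the factor $B_T$, the Schr\"odinger equation supplies $C_{\hat H}$, and continuity finishes the proof. The same projection yields the sensitivity bound and shows that the endpoints of the certified interval are strictly safe. The argument relies on unitary evolution and does not address open systems.

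\end{document}
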